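# Cycle Directions Sample Network Flows in Õ(m^{4/3}) Time after Preprocessing and a Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We study direction choice for Hit-and-Run when the target is the uniform distribution on a bounded polytope of feasible flows in a network with $m$ arcs. Capacities and demands are arbitrary. We give a variant that pushes flow around the fundamental cycles of random spanning trees, at rates determined by the current bottlenecks. After one randomized polynomial-time preprocessing stage, and from a warm start, it comes within total variation distance $\delta$ of the target in $m^{4/3}\,\mathrm{polylog}(m/\delta)$ expected operations on real numbers. On each individual polytope the cost is also at most $(m+t^*)\,\mathrm{polylog}(m/\delta)$, where $t^*$ is the warm-start mixing time, in steps, of Hit-and-Run with the best fixed direction distribution. The cost is nearly linear for Birkhoff polytopes and for uncapacitated networks in which every arc has a parallel copy. We do not prove a nearly linear bound for all networks.

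## 1 Introduction

The feasible flows of a network with $m$ arcs form a polyhedron $S$, which we assume bounded. Our problem is to generate many points that are nearly uniformly distributed on $S$. This section indicates where the problem arises and summarizes the results. Section 2 reviews earlier methods.

### 1.1 Applications

*Tables with fixed margins* (cf. Diaconis and Sturmfels [7]). Nonnegative matrices with given row and column sums are flows in a complete bipartite graph. They are the continuous analogue of contingency tables, and they include the doubly stochastic matrices.

*Flux analysis* (cf. Chalkis et al. [4]). Sampling is used to describe the steady states allowed by conservation laws and capacity bounds. Our results apply when the conservation laws are those of a graph. General stoichiometric matrices are not covered.

*Monte Carlo integration.* An average over $S$ requires many points from the same region. It is then reasonable to pay once for learning good directions, and to judge a method by its cost per point.

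### 1.2 Summary of results

Kaufman and Smith [16] asked which direction distribution makes Hit-and-Run converge fastest on a given region, and whether such directions can be generated efficiently. They found the distribution that optimizes a one-step convergence bound. That bound is exponential in the dimension, so it leaves the true optimum undetermined.

For flow polytopes we construct an efficient sampler that competes with the true optimum. Call a starting distribution *$M$-warm* if its density with respect to the target is at most $M$. We attach to $S$ a geometric parameter $\Lambda$ and prove the following, where $n=\dim S$.

1. With any fixed direction distribution, Hit-and-Run needs at least a constant times $n+\Lambda^2$ steps from some 2-warm start (Theorem 2).
2. Always $\Lambda^2=O((n\log m)^{4/3})$ (Theorem 3).
3. After randomized polynomial-time preprocessing, and from an $O(1)$-warm start, a sampler that moves along cycles reaches accuracy $\delta$ in $(m+\Lambda^2)\,\mathrm{polylog}(m/\delta)$ expected operations. Bounded functions of its successive outputs are nearly uncorrelated in stationarity (Theorem 10).

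The first statement counts steps, each of which may change all $m$ coordinates. The third counts arithmetic operations. Thus, apart from logarithms and the $m$ operations needed to write down a flow, our total work is at most the number of steps taken by the best fixed direction distribution.

Throughout, arithmetic, comparisons, elementary functions and uniform variates have unit cost.

## 2 Sampling methods

### 2.1 Hit-and-Run algorithms

Hit-and-Run [29] draws a direction and moves to a uniform point on the resulting chord. Lovász and Vempala [22] proved polynomial convergence from any interior point. Chen and Eldan [6], Zhang [30], and Kook and Vempala [20] showed that $\tilde O(n^2)$ steps suffice from a warm start once the body is isotropic. The directions are dense, so the resulting bound for a flow polytope is no better than $mn^2$ operations. This is cubic when $n$ is of order $m$.

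### 2.2 Other iterative sampling methods

Mangoubi and Vishnoi [24] reduce the amortized cost of a ball walk step in a polytope to roughly $m$. Barrier methods need no rounding. The Dikin walk takes $\tilde O(mn)$ steps [15], and Riemannian Hamiltonian Monte Carlo takes $\tilde O(mn^{2/3})$ or $\tilde O(m^{1/3}n^{4/3})$ steps [21, 10]. See also the recent work of Gu, Shi, Tian and Yang [13]. We know of no earlier bound, with or without preprocessing, that gives subquadratic work per sample on all flow polytopes.

### 2.3 Cycle methods

Moves along cycles are classical for tables [7]. Moves on many length scales are the basis of multigrid Monte Carlo [11]. The closest precedent for our algorithm is the Laplacian solver of Kelner, Orecchia, Sidford and Zhu [17]. It minimizes a quadratic energy by updating the fundamental cycles of a low-stretch tree, with a data structure for tree paths. We take both ideas from that paper. The new difficulty is the hard constraints: a cycle is blocked whenever one of its arcs is nearly empty.

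Our convergence proof writes a test function as the divergence of a vector field. Kook and Vempala [20] use this approach for Hit-and-Run, with a field that vanishes on the boundary. We use the gradient of a Neumann solution, as in Klartag [18]. This field is much smaller but does not vanish on the boundary. To compensate, we select nearly blocked cycles more often.

## 3 The Cycle Hit-and-Run Algorithm

Let $A$ be the incidence matrix of a directed multigraph with $m$ arcs, and let $b$ be rational. We assume that
$$S=\{x\in\mathbb R^m : Ax=b,\ x>0\}$$
is nonempty and bounded, of dimension $n\ge1$.

This form loses no generality. Arcs with constant flow can be found by linear programming and removed, and lower bounds can be shifted to zero. An arc $(i,j)$ with capacity $u$ can be replaced by arcs from $i$ and $j$ to a new node, carrying $x$ and $u-x$. Identifying one node from each component makes the graph connected. We may therefore assume that the graph is connected, that no $x_e$ is constant, and that $n+1\le m$.

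Let $G$ be the uniform distribution on $S$, let $X\sim G$, and put $\mu_e=EX_e$. Norms and inner products of functions refer to $L^2(G)$. The letter $C$ denotes positive absolute constants, which may change from line to line.

We use the following standard facts [14, 23]. A log-concave variable of variance one has density at most one. Also,
$$\operatorname{Var}X_e\le\mu_e^2,\qquad \Pr(X_e>t\mu_e)\le e^{1-t},\qquad x_e\le m\mu_e\ \text{ on }S. \tag{1}$$
We also use Klartag's isoperimetric theorem [19]. If $\ker A$ carries a Euclidean norm in which the covariance of $G$ is at most the identity, then for Lipschitz $f$,
$$\operatorname{Var}f\le R^2E|\nabla f|^2,\qquad E|f-Ef|\le R\,E|\nabla f|,\qquad R^2=C\log m. \tag{2}$$

An oriented cycle is identified with its signed incidence vector $c\in\{0,\pm1\}^m\cap\ker A$. Both signs occur in $c$, because $S$ is bounded. For a spanning tree $T$ and an arc $j\notin T$, let $c_j$ be the fundamental cycle whose $j$th entry is $+1$. Then
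$$v=\sum_{j\notin T}v_jc_j\qquad\text{for all } v\in\ker A. \tag{3}$$

The algorithm uses a point $z\in S$, positive numbers $w_e$ and $D_e$ for each arc, and a distribution $\mathcal T$ on spanning trees. These are chosen in Section 5. It also uses an accuracy parameter $0<\eta\le1/(4m)$. Put
$$L=\log(1/\eta),\qquad y_e=x_e+\eta z_e,\qquad d_c(x)=\min\{y_e:c_e=1\}.$$
We call $d_c$ the *bottleneck* of $c$. It satisfies $d_c(x+tc)=d_c(x)+t$. Let $T_0$ be a maximum-weight spanning tree for the weights $z_e$.

**Cycle Hit-and-Run (one round, from the point $x$)**

1) With probability $1/2$, take one ordinary Hit-and-Run step in the direction $\sum_{j\notin T_0}g_jz_jc_j$, where the $g_j$ are independent standard normal variables, and end the round.
2) Otherwise draw $T$ from $\mathcal T$ and set a clock to zero.
3) Give each cycle $c=\pm c_j$, $j\notin T$, the rate $w_jD_j/d_c(x)$. Advance the clock by an exponential variable whose rate is the sum of these rates. If the clock exceeds one, end the round. Otherwise select $c$ with probability proportional to its rate.
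4) Draw $\xi>0$ with density $(1+\xi)^{-2}$ and let $x'=x+(\xi-1)d_c(x)\,c$. If $x'\in S$, replace $x$ by $x'$. Go to step 3.

Step 4 multiplies the bottleneck by $\xi$. The two orientations of $c=c_j$ together move $x$ to $x'=x+tc\in S$ at rate $w_jD_j\,k_c(x,x')\,dt$, where
$$k_c(x,x')=\frac1{(d_c(x)+d_c(x'))^2}+\frac1{(d_{-c}(x)+d_{-c}(x'))^2}.$$
This kernel is symmetric and bounded. Hence steps 3 and 4 run a $G$-reversible jump process for one unit of time. Its Dirichlet form is
$$\mathcal E_T(F)=\sum_{j\notin T}w_jD_j\,\mathcal E_{c_j}(F),\qquad 
\mathcal E_c(F)=\tfrac12E\int (F(X+tc)-F(X))^2k_c(X,X+tc)\,dt,$$
where the integral runs over the chord.

Let $P_T$ be the time-one transition operator of this process, and let $P_0$ be the operator of the step in 1). A round has operator
$$P=\tfrac12P_0+\tfrac12E_TP_T.$$
All these operators are self-adjoint with spectrum in $[0,1]$, since $P_0$ is an average of orthogonal projections and $P_T$ belongs to a symmetric Markov semigroup.

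## 4 A Limit on the Rate of Convergence

Assign each facet $\Phi$ of $S$ to the first arc $e$ such that $x_e=0$ on $\Phi$. For that arc put
$$\rho_e=\frac{\operatorname{area}(\Phi)}{|\nabla x_e|\operatorname{vol}(S)}.$$
This is the density of $X_e$ at zero, so it does not depend on the Euclidean norm chosen on $\ker A$. Put $\rho_e=0$ for arcs that receive no facet. Decomposing $S$ into cones over its facets gives
$$\sum_e\rho_ex_e=n\quad(x\in S),\qquad\text{and hence}\qquad\sum_e\rho_ev_e=0\quad(v\in\ker A).$$
Write $\|v\|_\rho=\sum_e\rho_e|v_e|$. For $v\in\ker A$ we then have $\sum_e\rho_ev_e^-=\frac12\|v\|_\rho$, where $v_e^-=\max(0,-v_e)$. Define $\Lambda$ by
$$\Lambda^2=\max_{\varepsilon\in\{\pm1\}^m}\operatorname{Var}\Big(\sum_e\varepsilon_e\rho_eX_e\Big).$$
Let $\ell(x)=\sum_e\varepsilon_e\rho_ex_e$ attain the maximum. Then $|\ell(v)|\le\|v\|_\rho$, and (1) gives $\Lambda\le n$.

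**Lemma 1** *For every $h\in\mathbb R^m$, $\ \Pr(X\ge h)\le\exp(-\sum_e\rho_eh_e)$.*

**Proof:** Let $S'=S\cap\{x\ge h\}$, which we may assume has positive volume. Minkowski's first inequality [27] bounds $(\operatorname{vol}S'/\operatorname{vol}S)^{1/n}$ by the normalized mixed volume $V(S,\dots,S,S')/\operatorname{vol}S$. By the facet formula for mixed volumes, this is at most
$$\frac1n\sum_e\rho_e(\mu_e-h_e)=1-\frac1n\sum_e\rho_eh_e .$$
Raise to the $n$th power. ■

Taking $h=v^-$ gives the known covariogram bound (cf. Gardner and Zhang [9])
$$\Pr(X+v\in S)\le\exp(-\|v\|_\rho/2),\qquad v\in\ker A. \tag{4}$$

For a fixed direction distribution $H$, let $t(H)$ be the least number of Hit-and-Run steps that brings every 2-warm start within total variation distance $1/4$ of $G$. Put $t^*=\inf_Ht(H)$.

**Theorem 2** $\ n+\Lambda^2\le Ct^*$.

**Proof:** Let $X^0,X^1,\dots$ be the stationary chain. Let $f$ be a linear function of variance one, and put $q=E(f(X^1)-f(X^0))^2$. Reversibility and the spectral theorem give $E(f(X^t)-f(X^0))^2\le tq$.

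Start the chain from $G$ conditioned on $f$ exceeding its median. This start is 2-warm. To be below the median at time $t$, the value of $f$ must either begin within $1/10$ of the median or move by $1/10$. This has probability at most $1/5+200tq$. Hence $t(H)\ge1/(4000q)$.

By (4), the parameter distance from $X$ to either end of its chord in direction $v$ has second moment at most $8/\|v\|_\rho^2$. So $f=\ell/\Lambda$ has $q\le16/\Lambda^2$.

In isotropic coordinates, the mean squared length of a step is twice an expected conditional variance, and is therefore at most 2. So some coordinate function has $q\le2/n$. ■

The estimate $\Lambda\le n$ would give only a quadratic running time. We improve it by an entropy argument. A displacement that keeps $X$ inside $S$ and has large norm $\|\cdot\|_\rho$ must reveal much about $X$. A short displacement observed through noise reveals little.

**Theorem 3** $\ \Lambda\le C(n\log m)^{2/3}$.

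**Proof:** Give $\ker A$ the norm in which $G$ has identity covariance. Let $G'$ be $G$ conditioned on $\ell$ exceeding its median. Peyre [26] proved that
$$W_2(G,G')\le2\sup\Big\{\int f\,d(G'-G):E|\nabla f|^2\le1\Big\}.$$
Since $\|dG'/dG-1\|=1$, the right side is at most $2R$ by (2). So there is a random vector $\Delta$ with $X+\Delta\sim G'$ and $E|\Delta|^2\le4R^2$. Because $\ell(X)/\Lambda$ has density at most one,
$$E\ell(\Delta)=E|\ell(X)-\operatorname{median}|\ge\Lambda/4 .$$

Let $Z$ be an independent standard Gaussian vector in $\ker A$, and let $\sigma>0$. Put
$$Y=\Delta+\sigma Z,\qquad \tau=\Big\lceil\max_e|Z_e|/\mu_e\Big\rceil .$$
Each $Z_e$ has variance $\operatorname{Var}X_e\le\mu_e^2$, so $E\tau\le C\sqrt{\log m}$. Comparison with a geometric distribution shows that the entropy of $\tau$ is at most $E\tau$. Thus the mutual information satisfies
$$I(X;Y,\tau)\le I(\Delta;Y)+E\tau\le 2R^2/\sigma^2+E\tau .$$

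On the other hand, $X_e>0$ and $X_e+\Delta_e>0$, so $X_e\ge Y_e^--\sigma\tau\mu_e$ for every $e$. A distribution supported on a set $B$ has relative entropy at least $-\log G(B)$ with respect to $G$. Apply this and Lemma 1 to the conditional law of $X$ given $(Y,\tau)$:
$$I(X;Y,\tau)\ge E\sum_e\rho_e(Y_e^--\sigma\tau\mu_e)\ge\tfrac12E\ell(Y)-\sigma nE\tau\ge\Lambda/8-\sigma nE\tau .$$
Therefore $\Lambda\le C\big(\sigma^{-2}\log m+(1+\sigma n)\sqrt{\log m}\big)$. Take $\sigma^3=\sqrt{\log m}/n$. ■

## 5 The Direction Distribution

We now choose the parameters of the algorithm from a pilot sample. The weight $w_e$ measures how strongly arc $e$ obstructs motion, and $D_e$ measures how far its flow must be able to move. Write $w(c)=\sum_ew_e|c_e|$.

**Lemma 4** *In time polynomial in $m$, $1/p$ and the encoding length of $b$, one can compute parameters that satisfy the following with probability at least $1-p$.*

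*i) $z\in S$ and $\mu_e/2\le z_e\le2\mu_e$.*

*ii) $w_e\ge\rho_e$, $\ w_e^2D_e\ge1$, and $z_e^2\le D_e\le Cm^4z_e^2$.*

*iii) $\operatorname{Cov}X\preceq\operatorname{diag}(D)$ and $\sum_ew_e^2D_e\le C(m+\Lambda^2)$.*

*iv) $E_T[w(c_j)\mathbf 1_{j\notin T}]\le Cw_j\log^3m$ for every arc $j$.*

**Proof:** Linear programming and any polynomial-time sampler for convex bodies [22, 23] supply polynomially many points whose joint law is as close as required to that of independent uniform points. Their mean $z$ satisfies i). Their empirical covariance is within a factor of two of $\operatorname{Cov}X$.

The cone with apex $z$ over the facet assigned to $e$ has probability $p_e=\rho_ez_e/n$. This is the probability that $e$ is the first arc minimizing $X_e/z_e$. From a second batch of points, estimate it by $\hat p_e\ge0$ with error at most $m^{-2}$. Then $u_e=(n\hat p_e+1/m)/z_e$ satisfies
$$\max\Big(\rho_e,\frac1{mz_e}\Big)\le u_e\le\rho_e+\frac2{mz_e}.$$
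Lemma 1 gives $\Pr(X_e\ge t)\le e^{-\rho_et}$, so $\rho_e\mu_e\le1$ and $u_ez_e\le3$.

Let $\Gamma$ be the covariance matrix of $(u_eX_e)_e$. By (1), $\varepsilon^{\mathsf T}\Gamma\varepsilon\le(\Lambda+4)^2$ for all sign vectors $\varepsilon$. Nesterov's theorem [25], with semidefinite duality, states that for any $\Gamma\succeq0$,
$$\min\Big\{\sum_ea_e:\operatorname{diag}(a)\succeq\Gamma\Big\}\le\frac\pi2\max_{\varepsilon\in\{\pm1\}^m}\varepsilon^{\mathsf T}\Gamma\varepsilon .$$
Solving this program approximately, with twice the empirical covariance, gives $\operatorname{diag}(a)\succeq\Gamma$ and $\sum_ea_e\le C(\Lambda+4)^2\le Cm^2$. Put
$$D_e=\max(a_e/u_e^2,\ z_e^2),\qquad w_e=\max(u_e,\ D_e^{-1/2}).$$
Then $w_e^2D_e\le a_e+9$, and ii) and iii) follow.

Finally, every connected multigraph with edge lengths $w$ has a distribution on spanning trees under which the expected tree distance between the ends of each edge $j$ is at most $Cw_j\log^3m$. This is the theorem of Elkin, Emek, Spielman and Teng [8], through the duality of [1]. Such a distribution, with polynomial support, can be computed in polynomial time by the method of [5]. This gives iv). ■

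From now on we assume i)–iv), and we give $\ker A$ the norm
$$|v|^2=\sum_ev_e^2/D_e .$$
By iii), the covariance of $G$ in this norm is at most the identity, so (2) applies.

## 6 The Rate of Convergence with Cycle Directions

The first three lemmas concern a single cycle $c$. Put
$$d=\min(d_c,d_{-c})=\min_{c_e\ne0}y_e,\qquad z_c=\min_{c_e\ne0}z_e,\qquad\omega=w(c).$$
The function $d$ is concave on $S$.

**Lemma 5** *For all $t>0$, $\Pr(d<t)\le\omega t$. Moreover,*
$$\frac{\eta}{10\,\omega}\le\eta z_c\le d\le3mz_c,\qquad E[1/d]\le CL\omega .$$

**Proof:** If $d(x)<t$, then $x+tc$ or $x-tc$ lies outside $S$. So $x$ lies in a prism of parameter length $t$, in direction $\pm c$, over a facet assigned to an arc $e$ of $c$. That prism has volume $t\rho_e\operatorname{vol}S$. Summing over $e$ proves the first claim.

The bounds $\eta z_c\le d\le3mz_c$ follow from (1). Markov's inequality gives $\Pr(d<5z_c)\ge1/2$, so $\omega z_c\ge1/10$. Finally,
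$$E[1/d]=\int_{\eta/(10\omega)}^\infty\Pr(d<t)\,t^{-2}dt\le\omega(1+\log(10/\eta)).\qquad ■$$

Thus the extra attention paid to nearly blocked cycles costs only a logarithmic factor. The next lemma says that a smooth function cannot concentrate where the cycle is nearly blocked. Its proof conditions on a Gaussian observation of $X$, as in [6].

**Lemma 6** *For bounded $U\in H^1(S)$,*
$$E[U^2/d]\le C\omega\big(L\,EU^2+L^3E|\nabla U|^2+\eta\|U\|_\infty^2\big).$$

**Proof:** Let $Y=X+sZ$, where $Z$ is standard Gaussian in $\ker A$ and $s^2=26R^2L$. Let $\nu_Y$ be the conditional law of $X$ given $Y$. It is a Gaussian of variance $s^2$ restricted to $S$. Proposition 1 of Appendix A and Lemma 5 give
$$\nu_Y(U^2/d)\,\nu_Y(d)\le CL\,\nu_Y(U^2+s^2|\nabla U|^2). \tag{5}$$

Let $B$ be the set of values of $Y$ for which $\nu_Y(d)<1/(20\omega)$, and let $\beta=\Pr(Y\in B)$. We show that $\beta\le\eta^2$.

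The set $K=\{d\ge1/(2\omega)\}$ has $G(K)\ge1/2$, while $\nu_Y(K)<1/10$ for $Y\in B$. The function $g(x)=\Pr(x+sZ\in B)$ therefore satisfies $Eg=\beta$ and $E[g\mathbf 1_K]\le\beta/10$. Hence $E|g-\beta|\ge2\beta/5$.

Let $\mathcal I$ be the Gaussian isoperimetric function. It is concave, and $\mathcal I(\beta)\le\beta\sqrt{2\log(1/\beta)}$. Halfspaces maximize the first moment among sets of given Gaussian measure, so $|\nabla g|\le\mathcal I(g)/s$. By (2) and Jensen's inequality,
$$2\beta/5\le (R/s)\,\beta\sqrt{2\log(1/\beta)} .$$
It follows that $\beta\le\exp(-s^2/(13R^2))=\eta^2$.

For $Y\notin B$ use (5). For $Y\in B$ use $U^2/d\le10\omega\|U\|_\infty^2/\eta$. Averaging over $Y$ completes the proof. ■

**Lemma 7** *Let $F$ be bounded and measurable. Let $g\in H^1(S)$ vanish wherever some $x_e\le\eta z_e$. Then*
$$\big(E[F\,\partial_cg]\big)^2\le CL^2\,\mathcal E_c(F)\,E[d\,(\partial_cg)^2].$$

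**Proof:** Consider a chord $t\mapsto x+tc$ on which $g$ is absolutely continuous and not identically zero. Use the coordinate $u=\log(d_c/d_{-c})$, for which
$$du=(1/d_c+1/d_{-c})\,dt .$$
The chord becomes an interval $J$. We claim that $1\le|J|\le CL$.

At a point where $g\ne0$ we have $x_e>y_e/2$ for all $e$. So either bottleneck can be halved without leaving $S$, and $|J|\ge2\log2$. For the upper bound, both bottlenecks are at least $\eta z_c$. Their sum is the parameter length of a chord of $z+(1+\eta)(S-z)$, which is at most $4mz_c$ by (1). Thus $|u|\le\log(4m/\eta)$.

Divide $J$ into equal pieces with length between $1/3$ and $1/2$, and compare averages on adjacent pieces. With $\bar F$ the mean of $F$ on $J$, this gives
$$\int_J(F-\bar F)^2du\le C|J|^2\iint_{|u-u'|\le1}(F(u)-F(u'))^2\,du\,du'.$$
When $|u-u'|\le1$, each bottleneck changes by a factor of at most 3. On this set, therefore, $du\,du'\le Ck_c\,dt\,dt'$.

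Since $g$ vanishes at both ends of the chord, $\int Fg'\,dt=\int(F-\bar F)g'\,dt$. Cauchy–Schwarz gives
$$\Big(\int Fg'\,dt\Big)^2\le CL^2\iint(F(t)-F(t'))^2k_c\,dt\,dt'\cdot\int d\,g'^2\,dt .$$
Take square roots, integrate over the chords parallel to $c$, and apply Cauchy–Schwarz again. ■

We can now show that a polylogarithmic number of rounds is enough.

**Theorem 8** *Under the conclusions of Lemma 4, every bounded $f$ satisfies*

*i) $\operatorname{Var}f\le CL^8\langle f,(I-P)f\rangle+Cm^4\sqrt\eta\,\|f\|_\infty^2$,*

*ii) $\operatorname{Var}f\le Cm^5\langle f,(I-P)f\rangle$.*

**Proof:** For i) we may assume $Ef=0$ and $|f|\le1$.

*A vector field.* Let $H_t$ be the Neumann heat semigroup of $S$. We use two known consequences of convexity. First, $|\nabla H_tf|\le\|f\|_\infty/\sqrt{2t}$ [2]. Second, a function $\varphi$ in the domain of the Neumann Laplacian lies in $H^2(S)$, has zero normal derivative on the boundary, and satisfies $E|\nabla^2\varphi|^2\le E(\operatorname{div}\nabla\varphi)^2$ [12, Chapter 3]. Matrix norms here are Hilbert–Schmidt norms.

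Put
$$\varphi=\int_0^{R^2}H_tf\,dt,\qquad V=\nabla\varphi,\qquad\psi=-\operatorname{div}V=f-H_{R^2}f .$$
By (2) and the spectral theorem, $\langle f,\psi\rangle\ge\|f\|^2/2$ and $\|\psi\|\le\|f\|$. Also $|\psi|\le2$ and $|V|\le\sqrt2R$.

The vector $V(x)$ is a circulation. Let $V_e(x)$ be its flow on arc $e$. Then
$$\sum_e\frac{EV_e^2}{D_e}=\langle\varphi,\psi\rangle\le R^2\|f\|^2,\qquad
\sum_e\frac{E|\nabla V_e|^2}{D_e}=E|\nabla V|^2\le\|f\|^2 . \tag{6}$$
The boundary condition says that $V_e$ has zero trace on the facet assigned to $e$.

*A cutoff.* Let $\alpha=\min_ex_e/z_e$ and $\beta=\max_ex_e/z_e$. Define
$$\chi=\max\Big(0,\ \min\Big(1,\ \frac\alpha\eta-1,\ 2-\frac\beta{4L}\Big)\Big).$$
We claim that
$$E|\psi+\operatorname{div}(\chi V)|\le Cm^4\sqrt\eta . \tag{7}$$
The function inside the absolute value is $(1-\chi)\psi+\partial_V\chi$.

The set $\{\alpha>t\}$ is a copy of $S$ scaled by $1-t$, so $\Pr(\alpha<2\eta)\le2m\eta$. By (1), $\Pr(\beta>4L)\le m\eta$. Hence $E|(1-\chi)\psi|\le6m\eta$.

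Where $\chi$ is given by its $\beta$ term, $|\partial_V\chi|=|V_e|/(4Lz_e)$ for some $e$. This is at most $Cm^2$ by Lemma 4 ii), so this region contributes at most $Cm^3\eta$.

Where $\chi$ is given by its $\alpha$ term, write $x=x^0+\alpha(z-x^0)$, with $x^0$ on the facet assigned to some arc $e$. Then $|\partial_V\chi|=|V_e(x)|/(\eta z_e)$. The boundary condition gives, on almost every such ray,
$$|V_e(x)|\le\operatorname{diam}(S)\int_0^{2\eta}|\nabla V_e(x^0+a(z-x^0))|\,da .$$
The Jacobian of these coordinates is proportional to $(1-a)^{n-1}$, which lies in $[1/2,1]$ for $a\le2\eta$. By (1) and Lemma 4, $\operatorname{diam}(S)\le2m^{3/2}$ and $|\nabla V_e|/z_e\le Cm^2|\nabla V|$. So this region contributes at most
$$Cm^{7/2}E\big[|\nabla V|\,\mathbf 1_{\alpha<2\eta}\big]\le Cm^4\sqrt\eta .$$
This proves (7).

*Routing along cycles.* Fix $T$. By (3),
$$\operatorname{div}(\chi V)=\sum_{j\notin T}\partial_{c_j}(\chi V_j).$$
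Let $d_j$ denote the function $d$ for the cycle $c_j$. For bounded $F$, Lemma 7 and Cauchy–Schwarz give
$$\big(E[F\operatorname{div}(\chi V)]\big)^2\le CL^2\mathcal E_T(F)\,Q_T,\qquad
Q_T=\sum_{j\notin T}\frac{E[d_j(\partial_{c_j}(\chi V_j))^2]}{w_jD_j}. \tag{8}$$

To estimate $Q_T$, suppose that $\partial_{c_j}\chi\ne0$. Then for some arc $e$ of $c_j$, either $|\partial_{c_j}\chi|=1/(\eta z_e)$ and $y_e\le3\eta z_e$, or $|\partial_{c_j}\chi|=1/(4Lz_e)$ and $y_e\le9Lz_e$. In both cases $|\partial_{c_j}\chi|\le3/d_j$.

Wherever $\chi>0$ we have $y_e\le9Lz_e$ for all $e$. Since $z_e/D_e\le D_e^{-1/2}\le w_e$, it follows there that
$$d_j|c_j|^2\le\sum_{e\in c_j}y_e/D_e\le9L\,w(c_j).$$
Consequently,
$$E[d_j(\partial_{c_j}(\chi V_j))^2]\le18L\,w(c_j)\,E|\nabla V_j|^2+18E[V_j^2/d_j].$$
Apply Lemma 6 to the last term, using $\|V_j\|_\infty^2\le2R^2D_j$. The field $V$ does not depend on $T$, so Lemma 4 iv) and (6) yield
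$$E_TQ_T\le C\log^3m\sum_j\Big(\frac{L\,EV_j^2+L^3E|\nabla V_j|^2}{D_j}+\eta R^2\Big)\le CL^6(\|f\|^2+m\eta). \tag{9}$$

*Completion of i).* Take $F=P_Tf$ and put $\gamma_T=\langle f,(I-P_T)f\rangle$. Then $|F|\le1$. For $\lambda\ge0$, both $\lambda e^{-2\lambda}$ and $(1-e^{-\lambda})^2$ are at most $1-e^{-\lambda}$. Hence $\mathcal E_T(F)\le\gamma_T$ and $\|f-F\|^2\le\gamma_T$. By (7) and (8),
$$\tfrac12\|f\|^2\le\langle f-F,\psi\rangle+\langle F,\psi\rangle\le\sqrt{\gamma_T}\,\big(\|f\|+CL\sqrt{Q_T}\big)+Cm^4\sqrt\eta .$$
Average over $T$ and use (9):
$$\tfrac12\|f\|^2\le CL^4\sqrt{E_T\gamma_T}\,\sqrt{\|f\|^2+m\eta}+Cm^4\sqrt\eta .$$
The product on the right is at most $\frac14(\|f\|^2+m\eta)+CL^8E_T\gamma_T$. Since $E_T\gamma_T\le2\langle f,(I-P)f\rangle$, part i) follows.

*Proof of ii).* In the coordinates $t_j=(x_j-z_j)/z_j$, $j\notin T_0$, the operator $P_0$ is Hit-and-Run with uniform directions. Every arc on the fundamental cycle of $j$ has $z_e\ge z_j$. So $|x_e-z_e|\le z_e\sum_j|t_j|$, and $S$ contains the open ball of radius $n^{-1/2}$ in these coordinates. The covariance has trace at most $4n$.

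Kook and Vempala [20, Theorem 1.1] show that for $n\ge2$, on a convex body containing a unit ball, the spectral gap of Hit-and-Run is at least $1/(Cn^2\|\operatorname{Cov}\|_{\rm op}\log n)$. After rescaling, the gap of $P_0$ is at least $1/(Cm^5)$. For $n=1$ the gap is one. ■

## 7 Running Time

A cycle may have as many as $m$ arcs, and a single move may change the rates of all the cycles. Appendix B shows how to avoid recomputing them.

**Lemma 9** *Under the conclusions of Lemma 4, a round from an $M$-warm start can be simulated exactly in at most $CM(m+\Lambda^2)L^C$ expected operations.*

**Proof:** By Proposition 2 of Appendix B, the cost is at most $CL^C$ times the sum of $m$ and the expected integral of the total rate in step 3. Given $T$, the process is $M$-warm at all times. By Lemmas 5 and 4, the expected total rate is at most
$$M\,E_T\sum_{j\notin T}2w_jD_j\,E[1/d_j]\le CML\log^3m\sum_jw_j^2D_j\le CML^4(m+\Lambda^2).$$
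Step 1 takes $O(m)$ operations, since its direction can be computed by accumulating flows from the leaves of $T_0$. ■

The main result follows.

**Theorem 10** *Let $S$ be a bounded flow polytope with $m$ arcs and rational data, and suppose that the preprocessing of Lemma 4 has succeeded. For every $0<\delta<1/2$ there is a choice of $\eta$, and a number $k\le C\log^9(m/\delta)$, with the following properties. Run Cycle Hit-and-Run from an $M$-warm start, and let $X^1,X^2,\dots$ be its states after $k,2k,\dots$ rounds.*

*i) Each $X^i$ is within total variation distance $M\delta$ of $G$.*

*ii) For every bounded $f$ and every $N\ge1$,*
$$E\Big(\frac1N\sum_{i=1}^Nf(X^i)-\int f\,dG\Big)^2\le M\,\frac{\operatorname{Var}f+\delta\|f\|_\infty^2}{N}.$$

*iii) The expected number of operations per point is at most $CM(m+\Lambda^2)\log^C(m/\delta)$. In particular, it is at most*
$$CM\,\min\big(m^{4/3},\ m+t^*\big)\,\log^C(m/\delta).$$

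**Proof:** Write Theorem 8 i) as $\operatorname{Var}f\le K\langle f,(I-P)f\rangle+\theta\|f\|_\infty^2$, where $K=CL^8\ge1$ and $\theta=Cm^4\sqrt\eta\ge\eta$. Put $v_r=\operatorname{Var}(P^rf)$. Since $P^2\preceq P$ and $P$ contracts the supremum norm,
$$v_{r+1}\le v_r-(v_r-\theta\|f\|_\infty^2)/K .$$
For $r=\lceil KL\rceil$ this gives $v_r\le2\theta\|f\|_\infty^2$. Take $k=2r$.

Applying this estimate to the initial density bounds the total variation distance by $M\sqrt{2\theta}$.

In stationarity, the covariance of $f(X^1)$ and $f(X^{1+i})$ is $v_{ir}$. By Theorem 8 ii),
$$2\sum_{i\ge1}v_{ir}\le Cm^5v_r\le Cm^5\theta\|f\|_\infty^2 .$$
An $M$-warm start multiplies the mean squared error by at most $M$. Choosing $\eta=\delta^4/(Cm^{18})$ now gives i) and ii).

Warmness is preserved by $P$, so iii) follows from Lemma 9 and Theorems 2 and 3. ■

The preprocessing does not depend on $\delta$ or $N$. A single further call to the sampler used in Lemma 4 provides a starting point that can be coupled to an exactly uniform one, with any prescribed failure probability. In this sense one may take $M=1$.

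In the following examples $\Lambda^2=O(m)$. The cost per point is then within polylogarithmic factors of the time needed to write the point down.

**Example 1** Let $S$ consist of the positive $p\times q$ matrices with a prescribed common row sum and common column sum, where $p,q\ge2$. The case $p=q$ is the Birkhoff polytope. Here $m=pq$, $n=(p-1)(q-1)$, and all entries have the same mean $\mu$.

Row and column permutations act irreducibly on $\ker A$, so $\operatorname{Cov}X$ is a multiple of the orthogonal projection onto that space. By (1), the multiple is at most $m\mu^2/n\le4\mu^2$. Since $\rho_e\le1/\mu$, we obtain $\Lambda^2\le4m$. ■

**Example 2** Suppose that the arcs, in the form of Section 3, fall into bundles of parallel copies, with bundle $i$ containing $q_i\ge2$ arcs. The bundle totals $Y_i$ have density proportional to $\prod_iY_i^{q_i-1}$ on the flow polytope of the merged network. Given the totals, the bundles split independently and uniformly. Since $\rho_e\le q_i/EY_i$ on bundle $i$, the coefficients of $\ell$ there are bounded by this quantity.

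The Brascamp–Lieb inequality [3] gives $\operatorname{Var}\sum_ia_iY_i\le\sum_ia_i^2EY_i^2/(q_i-1)$. Since $EY_i^2\le2(EY_i)^2$,
$$\operatorname{Var}E[\ell\mid Y]\le\sum_i2q_i^2/(q_i-1)\le4m .$$
The conditional covariance of bundle $i$ is at most $Y_i^2/q_i^2$ times the identity, so $E\operatorname{Var}(\ell\mid Y)\le2m$. Thus $\Lambda^2\le6m$.

In particular, Theorem 10 gives nearly linear cost per point for the density proportional to $\prod_ex_e^{k_e}$ on any $S$ of the form in Section 3, when the $k_e$ are bounded positive integers. ■

## 8 Conclusion

On flow polytopes, directions learned from a pilot sample reduce the warm-start cost of Hit-and-Run from the general cubic bound to $\tilde O(m^{4/3})$ operations. No fixed direction distribution can take substantially fewer steps than this method takes operations, beyond the cost of writing the output. The rule that achieves this is not itself a fixed distribution. Its rates depend on the current point, and its steps are not uniform on the chord.

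Several limitations remain. The preprocessing uses a general-purpose sampler and is far more expensive than generating one point. The analysis requires a warm start, and it shows that successive outputs are nearly uncorrelated, not that they are independent in total variation. We have not tested the method numerically. Finally, the exponent $4/3$ comes only from Theorem 3. A bound $\Lambda^2=\tilde O(m)$ would make the same algorithm nearly linear on every network, and we have not been able to prove or refute it.

## References

[1] Alon, N., R.M. Karp, D. Peleg and D. West. 1995. A Graph-Theoretic Game and Its Application to the k-Server Problem. *SIAM J. Computing* **24**, 78–100.

[2] Ambrosio, L., N. Gigli and G. Savaré. 2014. Metric Measure Spaces with Riemannian Ricci Curvature Bounded from Below. *Duke Mathematical J.* **163**, 1405–1490.

[3] Brascamp, H.J. and E.H. Lieb. 1976. On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems. *J. Functional Analysis* **22**, 366–389.

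[4] Chalkis, A., V. Fisikopoulos, E. Tsigaridas and H. Zafeiropoulos. 2020. Geometric Algorithms for Sampling the Flux Space of Metabolic Networks. arXiv:2012.05503.

[5] Charikar, M., C. Chekuri, A. Goel, S. Guha and S. Plotkin. 1998. Approximating a Finite Metric by a Small Number of Tree Metrics. *Proc. FOCS*.

[6] Chen, Y. and R. Eldan. 2026. Hit-and-Run Mixing via Localization Schemes. *Discrete & Computational Geometry* **75**, 747–794.

[7] Diaconis, P. and B. Sturmfels. 1998. Algebraic Algorithms for Sampling from Conditional Distributions. *Annals of Statistics* **26**, 363–397.

[8] Elkin, M., Y. Emek, D.A. Spielman and S.-H. Teng. 2008. Lower-Stretch Spanning Trees. *SIAM J. Computing* **38**, 608–628.

[9] Gardner, R.J. and G. Zhang. 1998. Affine Inequalities and Radial Mean Bodies. *American J. Mathematics* **120**, 505–528.

[10] Gatmiry, K., J. Kelner and S.S. Vempala. 2024. Sampling Polytopes with Riemannian HMC: Faster Mixing via the Lewis Weights Barrier. *Proc. COLT*.

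[11] Goodman, J. and A.D. Sokal. 1989. Multigrid Monte Carlo Method: Conceptual Foundations. *Physical Review D* **40**, 2035–2071.

[12] Grisvard, P. 1985. *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston.

[13] Gu, A., B. Shi, K. Tian and H. Yang. 2026. Polytope Sampling at the Speed of Isoperimetry. arXiv:2610.23775.

[14] Kannan, R., L. Lovász and M. Simonovits. 1995. Isoperimetric Problems for Convex Bodies and a Localization Lemma. *Discrete & Computational Geometry* **13**, 541–559.

[15] Kannan, R. and H. Narayanan. 2012. Random Walks on Polytopes and an Affine Interior Point Method for Linear Programming. *Mathematics of Operations Research* **37**, 1–20.

[16] Kaufman, D.E. and R.L. Smith. 1998. Direction Choice for Accelerated Convergence in Hit-and-Run Sampling. *Operations Research* **46**, 84–95. Preprint dated 1994.

[17] Kelner, J.A., L. Orecchia, A. Sidford and Z.A. Zhu. 2013. A Simple, Combinatorial Algorithm for Solving SDD Systems in Nearly-Linear Time. *Proc. STOC*.

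[18] Klartag, B. 2009. A Berry–Esseen Type Inequality for Convex Bodies with an Unconditional Basis. *Probability Theory and Related Fields* **145**, 1–33.

[19] Klartag, B. 2023. Logarithmic Bounds for Isoperimetry and Slices of Convex Sets. *Ars Inveniendi Analytica*, Paper 4.

[20] Kook, Y. and S.S. Vempala. 2026. Spectral Gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878.

[21] Lee, Y.T. and S.S. Vempala. 2018. Convergence Rate of Riemannian Hamiltonian Monte Carlo and Faster Polytope Volume Computation. *Proc. STOC*.

[22] Lovász, L. and S. Vempala. 2006. Hit-and-Run from a Corner. *SIAM J. Computing* **35**, 985–1005.

[23] Lovász, L. and S. Vempala. 2007. The Geometry of Logconcave Functions and Sampling Algorithms. *Random Structures & Algorithms* **30**, 307–358.

[24] Mangoubi, O. and N.K. Vishnoi. 2019. Faster Polytope Rounding, Sampling, and Volume Computation via a Sublinear "Ball Walk". arXiv:1905.01745.

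[25] Nesterov, Y. 1998. Semidefinite Relaxation and Nonconvex Quadratic Optimization. *Optimization Methods and Software* **9**, 141–160.

[26] Peyre, R. 2018. Comparison between $W_2$ Distance and $\dot H^{-1}$ Norm, and Localization of Wasserstein Distance. *ESAIM: Control, Optimisation and Calculus of Variations* **24**, 1489–1501.

[27] Schneider, R. 2014. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press.

[28] Sleator, D.D. and R.E. Tarjan. 1983. A Data Structure for Dynamic Trees. *J. Computer and System Sciences* **26**, 362–391.

[29] Smith, R.L. 1984. Efficient Monte Carlo Procedures for Generating Points Uniformly Distributed over Bounded Regions. *Operations Research* **32**, 1296–1308.

[30] Zhang, R. 2026. Hit-and-Run Mixes as Fast as the Ball Walk. arXiv:2608.13487.

## Appendix A  A Hardy inequality for concave weights

**Proposition 1** *Let $\nu$ be a Gaussian distribution with covariance $s^2I$, conditioned on a convex body. Let $h$ be positive, continuous and concave on the body, and put $\Theta=1+\log(\max h/\min h)$. Then for $U\in H^1$,*
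$$\nu(U^2/h)\,\nu(h)\le C\Theta\,\nu(U^2+s^2|\nabla U|^2).$$

**Proof:** By density we may assume that $U$ is smooth. The localization lemma [14, Corollary 2.2] concerns inequalities $\int f_1\int f_2\le\int f_3\int f_4$ between nonnegative continuous functions. Such an inequality holds on a convex body if it holds on every segment in the body, with every weight that is the $(n-1)$st power of a nonnegative affine function.

Absorb the Gaussian density into the four functions. We may then assume that $\nu$ has a density $p$ on an interval, with $(\log p)''\le-s^{-2}$. Place the median at $0$.

The function $t\mapsto\nu(h>t)$ is log-concave and equals one at $t=0$. If $a=\nu(h\le t)>0$, then $\nu(h>t')\le(1-a)^{t'/t}$ for $t'\ge t$. Integration gives $\nu(h)\le t/a$, that is,
$$\nu(h\le t)\le t/\nu(h).$$
It follows that $\nu(1/h)\le\Theta/\nu(h)$. By concavity, $h\le h(0)$ on one side of the median, so also $h(0)\ge\nu(h)/2$.

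Let $F$ be the distribution function of $\nu$. The ratio $p/F$ is nonincreasing and $p/(1-F)$ is nondecreasing. Hence
$$2p(0)\min(F,1-F)\le p\le2p(0).$$
The variance is at most $s^2$, so the upper bound gives $p(0)\ge1/(Cs)$. Integration by parts with the lower bound gives $\nu((U-U(0))^2)\le p(0)^{-2}\nu(U'^2)$. Therefore
$$U(0)^2\le C\nu(U^2+s^2U'^2).$$

For $0<u<x$, strong log-concavity and $p(x)\le2p(0)$ imply
$$p(x)/p(u)\le2\exp\big(-u(x-u)/(2s^2)\big).$$
Integrating over $u$ gives $p(x)\int_0^xdu/p(u)\le16s^2/x$. By Cauchy–Schwarz,
$$p(x)(U(x)-U(0))^2\le16s^2\nu(U'^2)/|x| . \tag{10}$$
The same argument proves (10) for $x<0$.

The region $\{h\ge h(0)/2\}$ contributes at most $4\nu(U^2)/\nu(h)$ to $\nu(U^2/h)$. On its complement use $U^2\le2U(0)^2+2(U-U(0))^2$. The first term contributes at most $2\Theta U(0)^2/\nu(h)$.

For the second term, consider $x>0$ and let $r$ be the right endpoint of the interval. Concavity gives $h(x)\ge(1-x/r)h(0)$, so $h(x)<h(0)/2$ forces $x>r/2$. By (10), the contribution is at most
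$$\frac{64s^2\nu(U'^2)}{r}\int_{r/2}^r\frac{dx}{\max((1-x/r)h(0),\ \min h)}\le\frac{64\,\Theta s^2\nu(U'^2)}{h(0)} .$$
The side $x<0$ is treated in the same way. Since $h(0)\ge\nu(h)/2$, the proposition follows. ■

## Appendix B  Generating the cycle directions

**Proposition 2** *Assume Lemma 4 i). Given $T$, steps 3 and 4 can be simulated exactly with $CmL^C$ operations for initialization and output, plus $CL^C$ operations for each candidate event. Candidate events occur at a rate at most $C\log^2m$ times the total rate in step 3.*

**Proof:** Put $r_c=w_jD_j$ for $c=\pm c_j$.

*Segments.* Partition $T$ into heavy paths, so that any path in $T$ meets $O(\log m)$ of them [28]. Treat each nontree arc as a path by itself. Build a balanced binary tree over each path. Its nodes represent runs of consecutive arcs, which we call *segments*. Keep one copy of each binary tree for each orientation of its path.

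For an oriented segment $J$, let $d_J$ and $z_J$ be the minima of $y_e$ and $z_e$ over the arcs that point along $J$. Ignore $J$ in what follows if there are no such arcs. Then $\eta z_J\le d_J\le3mz_J$.

Every oriented fundamental cycle $c$ splits into $O(\log^2m)$ segments, and $d_c$ is the least of their values $d_J$. Let $r_J$ be the sum of $r_c$ over the cycles whose splitting uses $J$.

Maintain the minima of $y_e$ and $x_e$ on segments with the usual lazy increments. Then reading a bottleneck, testing feasibility and pushing flow around a cycle each take polylogarithmic time. For a child $J'$ of $J$, define the *offset* $o_{J'}=d_{J'}-d_J\ge0$. A push shifts all relevant flows within each of its segments equally. So offsets change only immediately below the $O(\log^2m)$ proper ancestors of those segments.

*Reduction to sampling segments.* Suppose that we can generate each $J$ at rate $r_J/d_J$. Given $J$, choose a cycle $c$ that uses it, with probability $r_c/r_J$. Retain $c$ only if $J$ is the first segment of $c$ attaining $d_c$. This generates $c$ at exactly the rate $r_c/d_c$. Moreover,
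$$\sum_Jr_J/d_J\le C\log^2m\sum_cr_c/d_c .$$

*Sampling segments.* Put $q=1+1/(2+\log_2m)$. Give $J$ a grid consisting of the integer powers of $q$ in $[\eta z_J/6,\,3mz_J]$. It has $O(L\log m)$ points. Let $\lfloor a\rfloor_J$ be the largest grid point not exceeding $a$, or the smallest grid point if there is none. For each grid point $a$ of $J$, store
$$W_J(a)=\frac{r_J}a+\sum_{J'\text{ child of }J}W_{J'}\big(\lfloor a+o_{J'}\rfloor_{J'}\big).$$
These tables depend on the flow only through the offsets. Hence a push requires recomputing only $O(\log^2m)$ of them.

Define $a_J=\lfloor d_J\rfloor_J$ at each root, and $a_{J'}=\lfloor a_J+o_{J'}\rfloor_{J'}$ at each child $J'$ of $J$. By induction, a segment at depth $i$ satisfies
$$q^{-(i+1)}d_J\le a_J\le d_J .$$
Since $i+1\le2+\log_2m$, the left side is at least $d_J/3$. In particular, none of these roundings falls below its grid.

At a root, $W_J(a_J)$ is exactly the sum of $r_{J'}/a_{J'}$ over all segments $J'$ in its binary tree. Keep the root values in one further binary tree of partial sums. A single descent then selects $J$ with probability proportional to $r_J/a_J$.

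Generate candidate events at the total rate $\sum_Jr_J/a_J$, select $J$ in this way, and retain it with probability $a_J/d_J$. All rates are constant between candidate events, so $J$ is generated at exactly the rate $r_J/d_J$. The candidate rate is at most $3\sum_Jr_J/d_J$. ■
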